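\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ab}{\mathbf{a}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ph}{\hat{p}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Bayes-consistency of two-temperature logistic regression\\ based on a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, complete proof of the theorem of Amid, Warmuth and Srinivasan that the loss $-\log_{t_1}\exp_{t_2}(a_c-G_{t_2}(\ab))$ is Bayes-consistent. The excess risk is a sum of integrals, one per class, and the sign of each integrand is evident. This gives existence, uniqueness and the ordering of the minimizer for all $t_1,t_2>0$ at once, without optimality conditions, auxiliary inequalities or cases.

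The theorem tacitly assumes that all class probabilities are positive, and we show that this assumption is necessary. For arbitrary distributions, the same identity bounds the excess classification error, with a constant that does not depend on the number of classes.
\end{abstract}

\section{Introduction}

Suppose that an instance $\x$ has label $c\in\{1,\dots,C\}$ with probability $p_c=p(c\,|\,\x)$, where $C\ge 2$. A classifier assigns to $\x$ an activation vector $\ab\in\RR^C$ and predicts a class of largest activation. Training with a surrogate loss $\xi$ aims at minimizing the \emph{conditional risk}
\[
R(\ab)=\sum_c p_c\,\xi(\ab,c).
\]
Bayes-consistency asks that the minimizer predict the most probable class.

Amid, Warmuth and Srinivasan~\cite{aws} introduced a loss with two temperatures $t_1$ and $t_2$. It contains the $t$-logistic loss~\cite{ding} and the generalized cross-entropy~\cite{gce}, and in general it is not convex. Their main theorem~\cite[Theorem~3]{aws} says that it is Bayes-consistent. Their proof starts from the assertion that a minimizer exists and predicts probabilities proportional to $p_c^{1/t_1}$. That assertion carries the content of the theorem. It is motivated in their Section~5, but not proved there. Consistency results for related losses appear in~\cite{bitempered,mgce}.

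There are three established ways to supply this step, each of which first treats a minimization over the probability simplex. Liao et al.~\cite[Lemma~1]{liao} cover $t_1\le1$, using the Karush--Kuhn--Tucker conditions of a convex program, and Sypherd et al.~\cite[Proposition~1]{sypherd} state the extension to $t_1>1$. One can instead argue as for the pseudospherical score (see~\cite{gneiting}). This takes H\"older's inequality for $t_1<1$, Gibbs' inequality for $t_1=1$ and the reverse H\"older inequality for $t_1>1$, each with its equality case. Finally, one can rewrite the excess risk as a Tsallis divergence by the quotient rule for $\log_t$, and then apply Jensen's inequality with its equality case (see~\cite{furuichi}). A different, quantitative analysis is due to Mao et al.~\cite{mao} and covers $t_2=1$, $t_1\le2$.

In this paper, we replace that machinery by the observation that $1-(q/s)^t$ has the sign of $s-q$. The simplification lies in the argument: the minimizer is known, and the devices we use are classical. Adding a linear term that sums to zero is the idea behind the textbook proof of Gibbs' inequality and behind Lagrangian sufficiency~\cite{everett}. Viewing $\log_t$ as an integral follows Naudts~\cite{naudts}. The resulting integrals are, up to a factor, the terms of the $\alpha$-divergence between positive measures~\cite{amari}. The paper contains the following:
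\begin{itemize}
\item We prove the theorem for all temperatures from one identity (Section~\ref{sec:bayes}). The proof relies only on the definitions.
\item We show that a unique minimizer exists if and only if every $p_c$ is positive. Thus the proof covers every case in which the statement of~\cite{aws} is true.
\item We deduce from the identity an excess risk bound for all distributions, with a constant independent of $C$.
\end{itemize}
The first item does not depend on the other two.

\section{Tempered Logarithm and Tempered Exponential}

For a temperature $t>0$ and $0\le v\le1$, let
\begin{equation}\label{eq:log}
\log_t v=\int_1^v s^{-t}\,ds .
\end{equation}
This strictly increasing function equals $(v^{1-t}-1)/(1-t)$ for $t\ne1$ and $\log v$ for $t=1$. Its value at $0$ is $-\infty$ when $t\ge1$. For $z\le0$, let $\exp_t z=\max\{1+(1-t)z,\,0\}^{1/(1-t)}$, with $\exp_1=\exp$. The two functions are inverse in the following sense:
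\begin{equation}\label{eq:inv}
\exp_t z=v\iff z=\log_t v\qquad(0<v\le1).
\end{equation}

\section{Two-temperature Logistic Loss}

Fix $t_1,t_2>0$. The predicted probabilities and the loss of~\cite{aws} are
\[
\ph_c=\exp_{t_2}\bigl(a_c-G_{t_2}(\ab)\bigr),\qquad
\xi(\ab,c)=-\log_{t_1}\ph_c ,
\]
where $G_{t_2}(\ab)$ is the unique number for which $\sum_c\ph_c=1$ (see Appendix~\ref{app:G}).

Given the label distribution $p$, let $q$ be the probability vector proportional to $(p_c^{1/t_1})_c$. Then
\begin{equation}\label{eq:q}
p_c=\lambda\,q_c^{t_1},\qquad\text{where }\ \lambda=\Bigl(\sum_k p_k^{1/t_1}\Bigr)^{t_1}>0 .
\end{equation}
We write $R_*=-\sum_c p_c\log_{t_1}q_c$ for the risk of predicting $q$. Terms with $p_c=0$ count as zero in $R$ and $R_*$.

\section{Bayes-consistency}\label{sec:bayes}

The definition below is the one used in~\cite{aws}, with the positivity of $p$ made explicit. Without positivity, even the ordinary logistic loss would violate it (Remark~\ref{rem:zero}).

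\begin{definition}[Zhang et al.~\cite{coherence}]\label{def:bayes}
A loss $\xi$ is \emph{Bayes-consistent} if, for every distribution $p$ with positive entries,
\begin{enumerate}
\item $R$ has exactly one minimizer $\ab^*$ subject to $\sum_c a_c=0$, and
\item $\argmax_c a^*_c=\argmax_c p_c$.
\end{enumerate}
\end{definition}

\begin{theorem}[Amid et al.~\cite{aws}]\label{th:main}
For all $t_1,t_2>0$, the loss $\xi(\ab,c)=-\log_{t_1}\exp_{t_2}(a_c-G_{t_2}(\ab))$ is Bayes-consistent, and its minimizer predicts $\ph_c\propto p_c^{1/t_1}$.
\end{theorem}

\begin{proof}
By \eqref{eq:log} and \eqref{eq:q}, and then by adding $\lambda\sum_c(\ph_c-q_c)=0$,
\begin{equation}\label{eq:id}
R(\ab)-R_*
=-\lambda\sum_c\int_{q_c}^{\ph_c}\Bigl(\frac{q_c}{s}\Bigr)^{t_1}ds
=\lambda\sum_c\int_{q_c}^{\ph_c}\Bigl[1-\Bigl(\frac{q_c}{s}\Bigr)^{t_1}\Bigr]ds .
\end{equation}
The bracket has the sign of $s-q_c$, so each integral on the right is positive (possibly $+\infty$) unless $\ph_c=q_c$. Hence $R(\ab)\ge R_*$, and by \eqref{eq:inv} equality holds exactly when
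\[
a_c-G_{t_2}(\ab)=\log_{t_2}q_c\quad\text{for all }c .
\]
Every solution has the form $a_c=\log_{t_2}q_c+g$ with $g\in\RR$. Conversely, every such vector is a solution, since $\sum_c q_c=1$ gives $G_{t_2}(\ab)=g$. Exactly one $g$ makes $\sum_c a_c=0$. The entries of this vector are a strictly increasing function of $q_c$, and hence of $p_c$.
\end{proof}

Note that $G_{t_2}$ is never computed or differentiated, and that the convexity or non-convexity of the loss in $\ab$ plays no role. The minimizer reproduces the whole ranking of the classes, including ties. Taking $C=2$ gives the binary statement of~\cite{aws}.

\begin{corollary}
For classes $\pm$ and $\ab=(a/2,-a/2)$, the loss is Bayes-consistent. The optimal margin $a^*=\log_{t_2}q_+-\log_{t_2}q_-$ has the sign of $p_+-p_-$.
\end{corollary}

\section{Implications of the Identity}

Identity~\eqref{eq:id} remains valid when some $p_c$ vanish, and such a class contributes $\lambda\ph_c$ to the right-hand side. So for every $p$,
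\begin{equation}\label{eq:all}
R(\ab)\ge R_*,\quad\text{with equality if and only if }\ph=q .
\end{equation}
This settles the distributions that Definition~\ref{def:bayes} leaves out.

\begin{remark}\label{rem:zero}
Suppose that some $p_c$ is zero. The infimum of $R$ subject to $\sum_c a_c=0$ is still $R_*$, but:
\begin{enumerate}
\item For $t_2\ge1$, there is no minimizer.
\item For $t_2<1$, there are infinitely many minimizers. Each satisfies $\argmax_c a_c=\argmax_c p_c$.
\end{enumerate}
\end{remark}

See Appendix~\ref{app:zero} for the proof. Since minimizers may fail to exist, a guarantee for all distributions has to concern near-minimizers. Two terms of \eqref{eq:id} suffice to give one.

\begin{theorem}\label{th:bound}
Let $t_1,t_2>0$ and $\kappa=\min\{t_1,1/t_1\}/(2+2t_1)$. For every distribution $p$, every $\ab\in\RR^C$ and every $j\in\argmax_c a_c$,
\[
R(\ab)-R_*\ \ge\ \kappa\,\bigl(\max_c p_c-p_j\bigr)^2 .
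\]
Consequently, if a measurable map $\x\mapsto\ab(\x)$ has expected loss within $\delta$ of the infimum over all such maps, then its classification error is within $\sqrt{\delta/\kappa}$ of the Bayes error.
\end{theorem}

The proof is in Appendix~\ref{app:bound}. Bounds of this type are standard for binary losses~\cite{bjm}, where they can also be obtained from integral representations~\cite{reid}. For $t_2=1$ and $t_1\le1$, the quadratic bound of Mao et al.~\cite[Section~3.1, with $\tau=2-t_1$]{mao} has the constant $1/(2C^{1-t_1})$ in place of $\kappa$. Their constant is better for few classes and at $t_1=1$, while $\kappa$ is better once $C^{1-t_1}>1+1/t_1$.

\section{Conclusions}

Adding the zero sum $\lambda\sum_c(\ph_c-q_c)$ splits the excess risk of the two-temperature loss into nonnegative terms, one per class. Bayes-consistency follows by asking when they all vanish. The first temperature determines the optimal probabilities $q$, and the second only determines which activations encode them. The same terms control the classification error when no minimizer exists.

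\appendix

\section{Verification that $G_t$ Is Well Defined}\label{app:G}

No probability exceeds $\exp_t0=1$, so a normalizer $g$ must satisfy $g\ge\max_c a_c$. On this half-line, $\sum_c\exp_t(a_c-g)$ is continuous in $g$, starts at a value of at least $1$, tends to $0$, and decreases strictly while it is positive. It therefore equals $1$ exactly once. By uniqueness, adding a constant to every $a_c$ adds the same constant to $G_t(\ab)$ and leaves $\ph$ unchanged.

\section{Proof of Remark~\ref{rem:zero}}\label{app:zero}

For $0<\varepsilon<1$, put $u_c=(1-\varepsilon)q_c+\varepsilon/C>0$. Let $\ab^\varepsilon$ be the vector $(\log_{t_2}u_c)_c$ shifted to have sum zero, so that $\ph=u$. On the right of \eqref{eq:id}, each integral with $u_c\ge q_c$ is at most $\varepsilon/C$. Each integral with $u_c<q_c$ is at most $\varepsilon q_c\,[(1-\varepsilon)^{-t_1}-1]$. Since $\lambda\le C^{t_1}$,
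\begin{equation}\label{eq:approx}
0\le R(\ab^\varepsilon)-R_*\le C^{t_1}\varepsilon\,(1-\varepsilon)^{-t_1}\qquad\text{for every }p .
\end{equation}
Thus $\inf R=R_*$, and by \eqref{eq:all} the minimizers are the vectors with $\ph=q$.

If $t_2\ge1$, every $\ph_c$ is positive while $q$ has a zero entry, so there is no minimizer.

If $t_2<1$, then $\exp_{t_2}z=0$ exactly when $z\le\log_{t_2}0=-1/(1-t_2)$. The minimizers are therefore the zero-sum shifts of the vectors $\mathbf z$ with
\[
z_c=\log_{t_2}q_c\ \text{ if }p_c>0,\qquad z_c\le\log_{t_2}0\ \text{ if }p_c=0 .
\]
The difference between an entry of the first kind and one of the second can take infinitely many values, so there are infinitely many minimizers. Since $\log_{t_2}$ is strictly increasing, each of them is largest exactly where $p$ is. \qed

\section{Proof of Theorem~\ref{th:bound}}\label{app:bound}

Write $t=t_1$, choose $i\in\argmax_c p_c$, and put $\Delta=p_i-p_j$. By \eqref{eq:all} we may assume $\Delta>0$, so that $q_j<q_i$.

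The contribution of class $c$ to the right-hand side of \eqref{eq:id} is the integral of $s^{-t}\,|\lambda s^t-p_c|$ over the interval between $q_c$ and $\ph_c$. From $a_i\le a_j$ we get $\ph_i\le\ph_j$. Hence every $s\in(q_j,q_i)$ satisfies $\ph_i\le s<q_i$ or $q_j<s\le\ph_j$. Keeping only the classes $i$ and $j$, and using $s^{-t}\ge q_i^{-t}$, we obtain
\begin{align*}
R(\ab)-R_*
&\ge q_i^{-t}\int_{q_j}^{q_i}\min\{p_i-\lambda s^t,\ \lambda s^t-p_j\}\,ds\\
&=q_i^{1-t}\int_0^{y_0}\min\{h(y),\ \Delta-h(y)\}\,dy .
\end{align*}
Here $s=q_i(1-y)$ and $y_0=1-q_j/q_i$, and the function $h(y)=p_i\,[1-(1-y)^t]$ increases from $h(0)=0$ to $h(y_0)=\Delta$.

Let $m=\min\{t,1\}$ and $M=\max\{t,1\}$. For $y\in[0,1]$, the number $(1-y)^t$ lies between $1-y$ and $1-ty$ by Bernoulli's inequality. Therefore $m\,p_i\,y\le h(y)\le M p_i\,y$, and in particular $y_0\ge\Delta/(Mp_i)$. The last integrand is nonnegative and at least $\min\{m\,p_i\,y,\ \Delta-Mp_i\,y\}$. Its integral is thus at least the area of a triangle with base $\Delta/(Mp_i)$ and height $m\Delta/(m+M)$, which is $\kappa\Delta^2/p_i$.

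It remains to check that $q_i^{1-t}\ge p_i$. For $t\ge1$, we have $q_i^{1-t}\ge1$. For $t<1$, \eqref{eq:q} gives
\[
p_i\le\lambda=\sum_c p_c\,q_c^{1-t}\le q_i^{1-t}.
\]
This proves the pointwise bound.

Now let $p$ depend on $\x$. Comparison with $\ab=\mathbf 0$ shows that $0\le R_*\le-\log_{t_1}(1/C)$. The vector $\ab^\varepsilon$ is a measurable function of $\x$ and \eqref{eq:approx} is uniform in $p$, so the infimum of the expected loss over measurable maps is $\EE[R_*]$. The classification error exceeds the Bayes error by $\EE[\Delta]$, and
\[
\kappa\,(\EE[\Delta])^2\le\kappa\,\EE[\Delta^2]\le\EE[R(\ab(\x))-R_*]\le\delta .
\]
This is the second claim. \qed

\end{document}
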